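# How Short Can a Chain of LoRA Be? Sharp Limits on Improving RAC-LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of LoRA fine-tunes an $m\times n$ weight matrix by repeatedly training and merging an update of rank $r$. Malinovsky et al. (2024) analyzed a very plain chain, RAC-LoRA, which freezes one factor at random and takes one gradient step on the other. On a smooth Polyak–Łojasiewicz loss with condition number $\kappa$, it needs at most $\frac mr\kappa\log\frac1\varepsilon$ links. One might hope to do much better by solving each subproblem exactly, training both factors, or choosing the frozen factor cleverly. We show that, for large $\kappa$ and high accuracy, these changes together improve the worst-case rate on least squares by exactly the factor $2/(1-r/m)^2$. The lower bound holds on one fixed loss, for every chain length, even if the chain is planned with full knowledge of the loss. It uses wide matrices, and an explicit loss on square matrices comes within a factor of two. The matching method draws a random block orthogonal to the previous one. We also find the sharp constant for links that overshoot, when the sketches come from a fixed partition.

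## 1 Introduction

Fine-tuning a large model is often limited by memory. Low-Rank Adaptation (LoRA) eases this limit by training an update $BA$, with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, in place of the full matrix (Hu et al., 2021).

### 1.1 Chains of Low-Rank Updates

A single adapter cannot represent a change of high rank. Chain of LoRA (COLA; Xia et al., 2024) and ReLoRA (Lialin et al., 2023) therefore merge the trained adapter into the weights and start a new one:
$$W^{t+1}=W^t+\Delta^t,\qquad \Delta^t=B^tA^t .$$
We call each such step a *link*, and we absorb the LoRA scaling factor into $A^t$.

### 1.2 Randomized Asymmetric Chain of LoRA (RAC-LoRA)

RAC-LoRA (Malinovsky et al., 2024) samples $B^t$, called the *sketch*, and trains only $A^t$. Write $\mathcal E^t=f(W^t)-f^\star$ and $p=m/r$. For an $L$-smooth loss, isotropic sketches and one projected gradient step of size $1/L$ per link, Theorems 5.3 and 5.5 of that paper give
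$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W^t)\|^2\le\frac{2pL\,\mathcal E^0}{T},\qquad\quad \mathbb E\,\mathcal E^T\le\Big(1-\frac1{p\kappa}\Big)^T\mathcal E^0 .\tag{1}$$
The second bound assumes the Polyak–Łojasiewicz (PL) condition $\frac12\|\nabla f\|^2\ge\mu(f-f^\star)$, with $\kappa=L/\mu$.

The framework permits any subproblem solver, and COLA trains both factors. We ask how much this freedom is worth.

## 2 Problem Formulation and Summary of Contributions

### 2.1 Problem Formulation

Matrices carry the Frobenius inner product. Throughout, $p=m/r\ge2$ is an integer, $\kappa>1$, and
$$\bar\kappa=1+\Big(1-\frac1p\Big)(\kappa-1).$$

**Assumption 2.1 (Least squares).** The loss is $f(W)=f^\star+\frac12\|X(W-W^\star)\|^2$ for a linear map $X$. The nonzero eigenvalues of the Hessian $\mathcal M=X^*X$ lie in $[\mu,L]$.

Such a loss is $L$-smooth and $\mu$-PL, so our lower bounds apply to the class covered by (1). We rescale so that $L=1$.

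**Definition 2.2 (Trained link).** A link $W\to W+\Delta$ is *trained* if some orthogonal projector $H\in\mathbb R^{m\times m}$ of rank $r$ satisfies
$$H\Delta=\Delta,\qquad H\nabla f(W+\Delta)=0 .$$
A *trained chain* is any sequence of trained links. Nothing is assumed about how the projectors are chosen.

**Lemma 2.3.** *The link $\Delta=BA$ is trained in each of the following cases.*

1. *(RAC-LoRA) $B$ is any matrix of rank $r$, and $A$ minimizes $f(W+BA)$.*
2. *(COLA) $(B,A)$ is a second-order stationary point of $f(W+BA)$, such as a local or global minimizer.*

The proof is in Appendix A.

### 2.2 What Existing Lower Bounds Leave Open

We know of no earlier result that determines the best rate of a trained chain. The closest arguments stop short for different reasons.

- First, one can count ranks. A target with equal singular values cannot be fitted by an update of small total rank; see, e.g., Peng et al. (2026). This says nothing once $T\ge p$.
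- Second, the linear rate in (1) is easily seen to have the right order for one short step per link. On $f=\frac\mu2\|W\|^2$ with $W^0=I$, taking determinants gives $\mathcal E^T\ge(1-1/\kappa)^{2T/p}\mathcal E^0$. However, $p$ trained links solve this example exactly.
- Third, lower bounds for exact subspace solves concern a prescribed rule, such as independent sampling (Gower & Richtárik, 2015) or a cyclic order (Oswald & Zhou, 2015; Sun & Ye, 2021). A chain of LoRA may choose among a continuum of subspaces. If the Hessian has the form $W\mapsto MW$, then $p$ links along eigenvectors of $M$ finish the problem.
- Finally, optimal over-relaxation is understood for two blocks, where it replaces $\kappa$ by $\sqrt\kappa$ (Young, 1954; Fält & Giselsson, 2017; Peng & Yin, 2024). This corresponds to $r=m/2$.

### 2.3 Contributions

- We give an explicit loss on $m\times m$ matrices on which every trained chain obeys (1) in reverse, up to constants (Theorem 5.2).
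- On wider matrices we obtain the sharp constant (Theorem 5.3). This is our main result.
- We match it with a small modification of RAC-LoRA (Theorem 5.5). In the worst case, training the second factor or planning the sketches therefore brings no asymptotic gain over a random frozen factor.
- For a fixed partition into $p\ge3$ blocks, the same method has the sharp constant among all over-relaxed chains (Theorem 5.7).

**Table 1.** Links needed to reduce the loss gap by a factor $\mathrm e$, in the long run. The block condition number $K$ is defined in Section 5.3. In the last row, the hard loss depends on the horizon.

| Links | Lower bound | Upper bound |
|---|---|---|
| RAC-LoRA guarantee (1) | | $p\kappa$ |
| Trained, $n=m$ | $\frac14(p-1)(\kappa-1)$, App. B | $\frac12(p-1)(\bar\kappa+1)$, App. D |
| Trained, $n$ large | $\frac12\big((p-1)\bar\kappa-1\big)$, App. C | $\frac12(p-1)(\bar\kappa+1)$, App. D |
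| Over-relaxed, fixed blocks | $\frac14\big((p-2)K-6\big)$, App. E | $\frac14(p-2)(K+1)+\frac12(p+2)\sqrt K$, App. D |

## 3 Why a Low-Rank Link Makes Little Progress

The obstacle is a narrow valley whose direction has full rank. Let $\operatorname{sym}W=\frac12(W+W^\top)$, and on $\mathbb R^{m\times m}$ take
$$f(W)=\frac12\|\operatorname{sym}W\|^2-\frac{1-1/\kappa}{2m}(\operatorname{tr}W)^2,\qquad W^0=\kappa I .\tag{2}$$
The curvature is $1/\kappa$ along $I$, one on traceless symmetric matrices, and zero on skew matrices. Put $G^t=\nabla f(W^t)$ and
$$s_t=\frac{\operatorname{tr}G^t}{m}=\frac{\operatorname{tr}W^t}{\kappa m}.$$
Since $\|\operatorname{sym}W\|^2\ge(\operatorname{tr}W)^2/m$, we have
$$G^0=I,\qquad \mathcal E^0=\kappa m/2,\qquad \mathcal E^t\ge s_t^2\,\mathcal E^0 .\tag{3}$$

**A first estimate.** An energy argument of the kind used for greedy approximation (DeVore & Temlyakov, 1996) covers any solver that does not overshoot.

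**Proposition 3.1.** *On (2), suppose every link satisfies $\operatorname{rank}\Delta^t\le r$ and $\langle G^{t+1},\Delta^t\rangle\le0$. If $\mathcal E^T\le\varepsilon\mathcal E^0$ with $\varepsilon<1$, then $T\ge(p-1)\kappa\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}$.*

*Proof.* Let $H$ project onto the column space of $\Delta^t$. Then $(\operatorname{tr}\Delta^t)^2=\langle H,\operatorname{sym}\Delta^t\rangle^2\le r\|\operatorname{sym}\Delta^t\|^2$. Hence
$$\mathcal E^t-\mathcal E^{t+1}=f(\Delta^t)-\langle G^{t+1},\Delta^t\rangle\ge\frac{p-1}{2m}(\operatorname{tr}\Delta^t)^2=(p-1)\kappa\,(s_t-s_{t+1})^2\,\mathcal E^0 .$$
Summation, Cauchy–Schwarz and (3) give $1-s_T^2\ge(p-1)\kappa(1-s_T)^2/T$. Finally, $|s_T|\le\sqrt\varepsilon$. ∎

**What the estimate misses.** This bound stays finite as $\varepsilon\to0$, so it does not limit the linear rate. It leaves room for a chain that prepares for about $p\kappa$ links and then lands on the optimum. To exclude such planning, we must control which gradients a chain can reach.

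## 4 Non-Backtracking RAC-LoRA

Our lower bounds are matched by the following method.

> **Algorithm 1: Non-Backtracking RAC-LoRA**
>
> 1. **Parameters:** model $W^0$, rank $r$, merge factor $\omega\in(0,2)$, chain length $T$.
> 2. Split any orthogonal $m\times m$ matrix into blocks $B_1,\dots,B_p$ of $r$ columns. Pick any index $j_{-1}$.
> 3. **for** $t=0,\dots,T-1$ **do**
> 4. &emsp;Sample $j_t$ uniformly from $\{1,\dots,p\}\setminus\{j_{t-1}\}$.
> 5. &emsp;Compute $\hat A^t\in\arg\min_A f(W^t+B_{j_t}A)$.
> 6. &emsp;Set $W^{t+1}=W^t+\omega B_{j_t}\hat A^t$.

**Description of the algorithm.** With $\omega=1$ the links are trained, and with $\omega>1$ they overshoot. Besides the weights and the fixed blocks, only one index passes from link to link. Avoiding the previous index is a known device for Kaczmarz methods (Yaniv et al., 2023). For $p=2$ the method is Young's successive over-relaxation.

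## 5 Theory

### 5.1 Derivation of the gradient dynamics

Both of our hard losses for trained chains have the same form. Choose a subspace $\mathcal G\subseteq\mathbb R^{m\times n}$ with orthogonal projector $P_{\mathcal G}$, and a unit matrix $U\in\mathcal G$. Define the Hessian and a second inner product by
$$\mathcal M\Delta=P_{\mathcal G}\Delta-(1-\tfrac1\kappa)\langle U,\Delta\rangle U,\qquad \langle G,Z\rangle_\kappa=\langle G,Z\rangle+(\kappa-1)\langle U,G\rangle\langle U,Z\rangle .\tag{4}$$
The eigenvalues of $\mathcal M$ lie in $\{0,1/\kappa,1\}$, and the set of possible gradients is $\mathcal G$. The loss (2) is the case where $\mathcal G$ consists of the symmetric matrices and $U=I/\sqrt m$.

**Lemma 5.1.** *For the Hessian (4), $f-f^\star=\frac12\|\nabla f\|_\kappa^2$. A trained link with projector $H$ replaces the gradient by its $\langle\cdot,\cdot\rangle_\kappa$-orthogonal projection onto*
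$$\mathcal G_H=\{Z\in\mathcal G:HZ=0\}.$$

*Proof.* Substitution in (4) gives $\langle\mathcal M\Delta,Z\rangle_\kappa=\langle\Delta,Z\rangle$ for all $\Delta$ and all $Z\in\mathcal G$. Taking $\Delta=W-W^\star$ and $Z=\nabla f(W)$ proves the first claim. After a trained link $\Delta$, the gradient lies in $\mathcal G_H$ and has changed by $\mathcal M\Delta$. For $Z\in\mathcal G_H$ we have $\langle\mathcal M\Delta,Z\rangle_\kappa=\langle H\Delta,Z\rangle=0$. ∎

### 5.2 Lower bounds for arbitrary sketches

On the loss (2), every reachable gradient turns out to be positive semidefinite. Contributions from earlier links therefore cannot cancel, which yields a bound for all $T$.

**Theorem 5.2 (Square matrices).** *On the loss (2), every trained chain satisfies, for all $T\ge0$,*
$$\mathcal E^T\ge\exp\Big(-\frac{4(T+p-2)}{(p-1)(\kappa-1)}\Big)\mathcal E^0 .$$
*This remains true if the projectors have rank at most $r$, and if any of the links are trained from the right, meaning $\Delta H=\Delta$ and $\nabla f(W+\Delta)H=0$.*

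The theorem also limits the first bound in (1). For $\kappa=1+4(T+p)/(p-1)$, the PL inequality gives
$$\min_{t\le T}\|\nabla f(W^t)\|^2\ge\frac{2(p-1)L\,\mathcal E^0}{\mathrm e\,(4T+5p)} .$$

To reach the sharp constant, we build $\mathcal G$ so that every $\mathcal G_H$ is a line. The gradient after a link is then determined, up to scale, by the last sketch alone. All of these lines are nearly parallel, so every link makes little progress.

**Theorem 5.3 (Sharp lower bound).** *Let $n\ge m+\binom mr\binom m{r+1}$ and $0<\delta<(p-1)\bar\kappa-1$. There are a loss satisfying Assumption 2.1 and a point $W^0$ from which every trained chain satisfies, for all $T\ge0$,*
$$\mathcal E^T\ge\Big(1-\frac{1+\delta}{(p-1)\bar\kappa}\Big)^{2T}\mathcal E^0 .$$

The required width does not depend on $\kappa$, $\delta$ or $T$.

### 5.3 Convergence results

Let $H_j=B_jB_j^\top$, and let $\Pi_j$ be the orthogonal projector onto $\{X\Delta:H_j\Delta=\Delta\}$. We say that the *block condition number* is at most $K$ if
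$$S:=\Pi_1+\dots+\Pi_p\succeq I/K\quad\text{on the range of }X .$$

**Lemma 5.4.** *Under Assumption 2.1, the block condition number is at most $\bar\kappa$.*

**Theorem 5.5.** *Let Assumption 2.1 hold, with block condition number at most $K$, where $K\ge1$. For $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E^T\le\ell\,(1-1/\ell)^{T-1}\mathcal E^0$$
*in each of the following cases.*

1. *$\omega=1$ and $\ell=\frac12(p-1)(K+1)$.*
2. *$\omega=\frac{2\sqrt K}{\sqrt K+1}$ and $\ell=\frac14(p-2)(K+1)+\frac12(p+2)\sqrt K$.*

The proof starts from the distance-plus-loss potential of Nesterov (2012) and Lu & Xiao (2015), which already gains a factor of two for independent block sampling on strongly convex losses. We add a cross term that depends on the previous block.

**Corollary 5.6.** *Fix $m$, $r$ and $\kappa$. Let $\ell^\star$ be the infimum of all $\ell$ such that, for every width $n$, every loss satisfying Assumption 2.1 and every $W^0$, some trained chain has $\mathcal E^T=O(\exp(-T/\ell))$. Then*
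$$\frac{(p-1)\bar\kappa-1}{2}\le\ell^\star\le\frac{(p-1)(\bar\kappa+1)}2,\qquad\text{so}\qquad\lim_{\kappa\to\infty}\frac{p\kappa}{\ell^\star}=\frac{2}{(1-r/m)^2}.$$

*Proof.* For the lower bound, let $\delta\to0$ in Theorem 5.3 and use $-\log(1-x)\le x/(1-x)$. For the upper bound, apply Theorem 5.5(1) with $K=\bar\kappa$. For any $\ell'>\ell$, the sum $\sum_T\exp(T/\ell')\mathcal E^T$ has finite expectation, so it is finite for almost every run. ∎

### 5.4 Links that overshoot

Theorem 5.5(2) shows that overshooting can beat every trained chain. For $p=2$ it gives Young's square-root rate. For $p\ge3$ it gains only a constant, and no schedule on the same blocks has a better worst-case constant.

**Theorem 5.7.** *Let $p\ge3$, $K\ge12$ and $T\ge1$. For large enough $n$, there are a least-squares loss with block condition number at most $K$ and a point $W^0$ with the following property. If Steps 5–6 of Algorithm 1 are run with any indices $j_t$ and any factors $\omega_t\in[0,2]$, then*
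$$\mathcal E^T\ge\Big(1-\frac{2}{(p-2)K-4}\Big)^{2T}\mathcal E^0 .$$

The indices and factors may depend on the loss. A factor outside $[0,2]$ would increase the loss. As $K\to\infty$, this bound and Theorem 5.5(2) both give $(\frac14+o(1))(p-2)K$ links per factor $\mathrm e$.

The construction adapts the tree representations of Pytlik & Szwarc (1986), which realize the positive definite functions of Haagerup (1979).

## 6 A Worked Example

Take $m=3$, $r=1$ and $\kappa=10$, so that $\bar\kappa=7$. Three unrestricted rank-one updates can reach any matrix. For trained links, our formulas give the following long-run factors by which one link multiplies the loss gap.

| Statement | Factor |
|---|---|
| RAC-LoRA guarantee (1) | $29/30\approx0.967$ |
| Algorithm 1 with $\omega=1$ | at most $7/8=0.875$ |
| Every trained chain on the $3\times12$ loss of Theorem 5.3, as $\delta\to0$ | at least $(13/14)^2\approx0.862$ |
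| Every trained chain on the $3\times3$ loss (2) | at least $0.815$ |

The last row uses inequality (5) of Appendix B, which here reads $7s_T\ge3(s_{T-1}+s_{T-2})$.

## 7 Conclusion

Exact solves, training both factors and planned sketches improve the linear rate of RAC-LoRA by at most a factor $2/(1-r/m)^2$ in the ill-conditioned worst case. Non-backtracking sampling attains this factor on least squares.

Several limits remain. The sharp example has a width that grows exponentially with $r$, and it relies on exact solves of subproblems that become ill-conditioned as $\delta\to0$. For square matrices, our bounds differ asymptotically by a factor below two. The hard losses are PL but not strongly convex, and the matching upper bound is proved only for least squares. We do not settle overshooting with arbitrary overlapping sketches. Methods that keep a full-size momentum buffer, such as that of Omiya et al. (2026), fall outside our model.

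## References

- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.
- M. Fält and P. Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547, 2017.
- R. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36, 2015.
- U. Haagerup. An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.* 50, 1979.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- V. Lialin et al. ReLoRA: High-rank training through low-rank updates. arXiv:2307.05695, 2023.
- Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* 152, 2015.
- G. Malinovsky et al. Randomized Asymmetric Chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. arXiv:2410.08305, 2024.
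- Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.
- G. Omiya, P.-L. Poirion and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
- P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.
- H. Peng, H. Yu, X. Li and Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.
- L. Peng and W. Yin. Block acceleration without momentum. arXiv:2405.16020, 2024.
- T. Pytlik and R. Szwarc. An analytic family of uniformly bounded representations of free groups. *Acta Math.* 157, 1986.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent. *Math. Program.* 185, 2021.
- W. Xia, C. Qin and E. Hazan. Chain of LoRA. arXiv:2401.04151, 2024.
- J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Rev.* 34, 1992.
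- Y. Yaniv et al. Selectable set randomized Kaczmarz. *Numer. Linear Algebra Appl.* 30, 2023.
- D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.

# Appendix

## A Proof of Lemma 2.3

Let $G=\nabla f(W+BA)$. In both cases, stationarity in $A$ gives $B^\top G=0$. If $B$ has rank $r$, let $H$ project onto its column space, and we are done.

Otherwise we are in case 2, and $Bz=0$ for some unit vector $z$. Consider the direction $(\dot B,\dot A)=(\eta\,uz^\top,\ zv^\top/\eta)$, where $u$, $v$ and $\eta>0$ are arbitrary. The first-order change of the product is $D=\dot BA+B\dot A=\eta\,uz^\top A$. Second-order stationarity gives
$$0\le2\langle G,\dot B\dot A\rangle+\langle D,\mathcal MD\rangle=2u^\top Gv+O(\eta^2).$$
Letting $\eta\to0$ and varying $u,v$ shows that $G=0$. Any projector of rank $r$ whose range contains that of $B$ then satisfies Definition 2.2. ∎

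## B Proof of Theorem 5.2

The gradient of (2) is symmetric and depends only on $\operatorname{sym}W$. A right link $\Delta$ therefore has the same effect as the left link $\Delta^\top$, and we may assume that all links are left links. The proof of Lemma 5.1 does not use the rank of $H$. Let $H^t$ be the projector of link $t$, and put $P_t=I-H^t$.

**Step 1: one link.** Here $\mathcal G_{H^t}$ consists of the symmetric $Z$ with $Z=P_tZP_t$. By Lemma 5.1, $G^{t+1}$ belongs to this space, and every such $Z$ satisfies
$$\langle G^{t+1}-G^t,Z\rangle+(\kappa-1)(s_{t+1}-s_t)\operatorname{tr}Z=0 .$$
Therefore
$$G^{t+1}=P_t(G^t+\tau_tI)P_t,\qquad\tau_t=(\kappa-1)(s_t-s_{t+1}).$$

**Step 2: positivity.** Taking traces gives
$$(s_t-s_{t+1})\big(m+(\kappa-1)\operatorname{tr}P_t\big)=\operatorname{tr}(H^tG^t).$$
If $G^t\succeq0$, then $\tau_t\ge0$ and hence $G^{t+1}\succeq0$. Since $G^0=I$, all $\tau_t$ are nonnegative.

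**Step 3: a scalar recursion.** Fix $T\ge1$ and let $M_t=P_{T-1}\cdots P_t$. Unrolling Step 1 gives
$$G^T=M_0M_0^\top+\sum_{t<T}\tau_tM_tM_t^\top .$$
If $M$ has operator norm at most one, then $\|P_tM\|^2=\|M\|^2-\|H^tM\|^2\ge\|M\|^2-r$. Consequently $\|M_{T-k}\|^2\ge m-kr$.

Set $s_t=1$ and $\tau_t=0$ for $t<0$. Every term in the expansion of $G^T$ has nonnegative trace, so we may keep only the last $p-1$:
$$s_T\ge\sum_{k=1}^{p-1}\Big(1-\frac kp\Big)\tau_{T-k}=\frac{\kappa-1}{p}\sum_{k=1}^{p-1}(s_{T-k}-s_T).\tag{5}$$

**Step 4: solving the recursion.** Let $x=\frac2{(p-1)(\kappa-1)}$, $q=\exp(-x)$ and $h=\frac{\kappa-1}p$. Since $q^{-k}\ge1+kx$,
$$h\sum_{k=1}^{p-1}q^{-k}\ge h(p-1)+1 .$$
We claim that $s_t\ge q^{t+p-2}$ for all $t\ge2-p$. This is clear for $t\le0$. If it holds for all such $t<T$, then (5) gives
$$\big(1+h(p-1)\big)s_T\ge h\sum_{k=1}^{p-1}s_{T-k}\ge q^{T+p-2}\big(1+h(p-1)\big).$$
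The claim follows by induction, and (3) completes the proof. ∎

## C Proof of Theorem 5.3

We take $n=m+\binom mr\binom m{r+1}$. For larger $n$, pad the elements of $\mathcal G$ with zero columns.

**Step 1: exterior algebra.** Let $\Lambda^k$ be the $k$-th exterior power of $\mathbb R^m$. The wedge products of $k$ distinct vectors from any orthonormal basis of $\mathbb R^m$, taken in increasing order, form an orthonormal basis of $\Lambda^k$.

Define $C_i:\Lambda^r\to\Lambda^{r+1}$ by $C_i\zeta=e_i\wedge\zeta$. For a projector $H$ of rank $r$, let $\beta_H$ be the wedge product of an orthonormal basis of its range. This is a unit vector, defined up to sign. We use three standard facts.

- (i) $\sum_iC_i^\top C_i=(m-r)I$.
- (ii) $\langle u\wedge\beta_H,v\wedge\beta_H\rangle=u^\top(I-H)v$ for all $u,v\in\mathbb R^m$.
- (iii) If $\zeta\in\Lambda^r$ and $u\wedge\zeta=0$ for every $u$ in the range of $H$, then $\zeta$ is a multiple of $\beta_H$.

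For (i), note that $C_i^\top C_i$ projects onto the basis elements that omit $e_i$. For (ii) and (iii), use an orthonormal basis $u_1,\dots,u_m$ whose first $r$ vectors span the range of $H$. The vectors $u_i\wedge\beta_H$ vanish for $i\le r$ and are orthonormal for $i>r$, which gives (ii). The equation $u_i\wedge\zeta=0$ says that every basis element occurring in $\zeta$ contains $u_i$, which gives (iii).

**Step 2: the gradient space.** Let $\eta=\sqrt{\delta/(p-1)}$. For a symmetric operator $M$ on $\Lambda^r$, define two matrices with $m$ rows:

- $\Gamma(M)\in\mathbb R^{m\times m}$ has entries $\operatorname{tr}(C_iMC_j^\top)$;
- row $i$ of $E(M)$ lists the entries of $C_iM$.

Both depend linearly on $M$. Let $\mathcal G$ be the subspace of all concatenations
$$\Phi(M)=[\,\Gamma(M),\ \eta E(M)\,]\in\mathbb R^{m\times n},$$
and put $Z_H=\Phi(\beta_H\beta_H^\top)$. By (ii), the first block of $Z_H$ equals $I-H$.

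**Step 3: every $\mathcal G_H$ is a line.** The row vector $u^\top E(M)$ lists the entries of the map $\zeta\mapsto u\wedge M\zeta$. For $M=\beta_H\beta_H^\top$ and $u$ in the range of $H$, this map is zero. Thus $HZ_H=0$.

Conversely, suppose $H\Phi(M)=0$. Then $u\wedge M\zeta=0$ for all $\zeta$ and all $u$ in the range of $H$. By (iii), the range of $M$ lies in the span of $\beta_H$. Since $M$ is symmetric, it is a multiple of $\beta_H\beta_H^\top$. Hence $\mathcal G_H=\mathbb RZ_H$.

**Step 4: the lines are nearly parallel.** By (i),
$$\langle Z_H,Z_{H'}\rangle=m-2r+\operatorname{tr}(HH')+\eta^2(m-r)\langle\beta_H,\beta_{H'}\rangle^2 .$$
In particular, $\|Z_H\|^2=(m-r)(1+\eta^2)$ and $\langle Z_H,Z_{H'}\rangle\ge m-2r$.

Let $J=[I,0]\in\mathbb R^{m\times n}$. Since $\langle J,Z_H\rangle=m-r$, the matrix $P_{\mathcal G}J$ is nonzero. Put $U=P_{\mathcal G}J/\|P_{\mathcal G}J\|$ and use the Hessian (4). The number
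$$a=\langle U,Z_H\rangle=\frac{m-r}{\|P_{\mathcal G}J\|}\ge\frac{m-r}{\sqrt m}$$
does not depend on $H$. All $Z_H$ therefore have the same norm
$$\|Z_H\|_\kappa^2=(m-r)(1+\eta^2)+(\kappa-1)a^2\ge(m-r)\bar\kappa .$$
Moreover,
$$\|Z_H\|_\kappa^2-\langle Z_H,Z_{H'}\rangle_\kappa\le(m-r)(1+\eta^2)-(m-2r)=r(1+\delta).$$
In the inner product $\langle\cdot,\cdot\rangle_\kappa$, the cosine between any $Z_H$ and $Z_{H'}$ is thus at least
$$q=1-\frac{1+\delta}{(p-1)\bar\kappa}>0 .$$

**Step 5: the chain.** Choose $W^0$ with $\nabla f(W^0)=Z_H$ for some $H$. This is possible because $\mathcal G$ is the range of $\mathcal M$. By Lemma 5.1 and Step 3, each trained link projects the gradient from one of these lines onto another. By Step 4, $\mathcal E^{t+1}\ge q^2\mathcal E^t$ for every $t$. ∎

## D Analysis of Non-Backtracking RAC-LoRA

### D.1 Proof of Lemma 5.4

We use the stable decomposition argument from subspace correction (Xu, 1992). Let $y$ lie in the range of $X$, and let $D$ be the minimum-norm solution of $XD=y$. Then $\|D\|^2\le\kappa\|y\|^2$. Put $v_j=X(H_jD)$, so that $\sum_jv_j=y$.

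The quadratic form $\psi(D)=\|D\|^2-\|XD\|^2$ is positive semidefinite, so $\psi(D)\le p\sum_j\psi(H_jD)$. Hence
$$\sum_j\|v_j\|^2=\|D\|^2-\sum_j\psi(H_jD)\le\Big(1-\frac1p\Big)\|D\|^2+\frac1p\|y\|^2\le\bar\kappa\|y\|^2 .$$
By Cauchy–Schwarz,
$$\|y\|^2=\sum_j\langle\Pi_jy,v_j\rangle\le\langle y,Sy\rangle^{1/2}\,\bar\kappa^{1/2}\|y\|,$$
which is the claim. ∎

### D.2 Proof of Theorem 5.5

All operators act on the range of $X$. The residual $y^t=X(W^t-W^\star)$ satisfies $\mathcal E^t=\frac12\|y^t\|^2$ and $y^{t+1}=F_{j_t}y^t$, where $F_k=I-\omega\Pi_k$.

Let $N=S^{-1}$ and $Y_k=\Pi_kN+N\Pi_k$. Then $N\preceq KI$ and $\sum_kY_k=2I$. Since $\Pi_k\preceq S$, the operator $N^{1/2}\Pi_k$ has norm at most one. It follows that
$$\Pi_kN\Pi_k\preceq\Pi_k,\qquad Y_k\preceq2\sqrt K\,I .\tag{6}$$
Define
$$b=\frac{\omega}{p-\omega},\qquad c=\frac{b\,(p-2+\omega)}{2-\omega},\qquad Q_k=N+bY_k+cI .$$

**Step 1: decrease of the potential.** Direct multiplication gives
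$$\begin{aligned}
F_kNF_k&=N-\omega Y_k+\omega^2\Pi_kN\Pi_k,\\
F_kY_kF_k&=(1-\omega)(Y_k-2\omega\Pi_kN\Pi_k),\\
F_k^2&=I-\omega(2-\omega)\Pi_k .
\end{aligned}$$
We have $\omega+b(\omega-1)=b(p-1)$ and $\omega+2b(\omega-1)=c(2-\omega)$. Therefore
$$F_kQ_kF_k=N-b(p-1)Y_k+cI-c\,\omega(2-\omega)(\Pi_k-\Pi_kN\Pi_k).$$
By (6), dropping the last term gives an upper bound. Averaging over $k\ne j$ and using $\sum_{k\ne j}Y_k=2I-Y_j$, we obtain
$$\frac1{p-1}\sum_{k\ne j}F_kQ_kF_k\preceq Q_j-2bI .\tag{7}$$

**Step 2: the potential dominates the loss.** Since $(p-2+\omega)(p-\omega)\ge\omega(2-\omega)$, we have $c\ge b^2$. By (6),
$$Q_k=(I+b\Pi_k)N(I+b\Pi_k)+cI-b^2\Pi_kN\Pi_k\succeq0 .$$
The left side of (7) is thus positive semidefinite, so $Q_j\succeq2bI$. For $V_t=\langle y^t,Q_{j_{t-1}}y^t\rangle$ we now have
$$V_t\ge2b\|y^t\|^2,\qquad\mathbb E[V_{t+1}\mid j_0,\dots,j_{t-1}]\le V_t-2b\|y^t\|^2 .$$

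**Step 3: the rate.** We check that $V_t\le2b\ell\|y^t\|^2$ for $t\ge1$.

In case 1, $\Pi_{j_{t-1}}y^t=0$, so the cross term vanishes. Since $b=1/(p-1)$ and $c=1$, we get $V_t\le(K+1)\|y^t\|^2=2b\ell\|y^t\|^2$.

In case 2, (6) gives $V_t\le(K+2b\sqrt K+c)\|y^t\|^2$, and
$$\frac{K}{2b}+\sqrt K+\frac c{2b}=\frac{(p-2)K+p\sqrt K}{4}+\sqrt K+\frac{p\sqrt K+p-2}{4}=\ell .$$

In both cases $\ell\ge1$ and $\mathbb EV_{t+1}\le(1-1/\ell)\,\mathbb EV_t$ for $t\ge1$. Also $V_1\le2b\ell\|y^0\|^2$, because each $F_k$ is nonexpansive. The bound $V_T\ge2b\|y^T\|^2$ finishes the proof. ∎

## E Proof of Theorem 5.7

Let $x=\frac2{(p-2)K-4}$ and $q=1-x\in(0,1)$.

**Step 1: the loss.** Take the ball of radius $T$ around a root $o$ in the $p$-regular tree. Color the edges with $p$ colors so that adjacent edges differ. In the space with orthonormal basis $\{\mathbf 1_v\}$ indexed by the vertices, the *vectors of color $j$* are:

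- $(\mathbf 1_u-\mathbf 1_v)/\sqrt2$, for each edge $uv$ of color $j$ that avoids the root;
- $\sqrt{\frac{1-q}2}\,\mathbf 1_o-\sqrt{\frac{1+q}2}\,\mathbf 1_v$, for the root edge $ov$ of color $j$;
- $\mathbf 1_v$, for each leaf $v$ whose edge does not have color $j$.

Vectors of one color are orthonormal. For each $j$, let $X$ map an orthonormal family in $\{\Delta:H_j\Delta=\Delta\}$ bijectively onto them, and let $X$ vanish on the orthogonal complement of these families. Put $f(W)=\frac12\|\mathbf 1_o+XW\|^2$ and $W^0=0$. Then $\Pi_j$ projects onto the span of the vectors of color $j$.

**Step 2: the block condition number.** The form $\langle z,Sz\rangle$ is the sum of the squared inner products of $z$ with all of the vectors above. To each edge apply
$$(\alpha-\gamma)^2\ge(1-\theta)\alpha^2+(1-1/\theta)\gamma^2,\qquad\theta>0,$$
where $\alpha$ is the parent's term and $\gamma$ is the child's. Use $\theta=\frac{1+q}{pq}$ on root edges and $\theta=\frac1{(p-1)q}$ elsewhere. The coefficient of $z_v^2$ is then made up as follows.

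- Each non-root vertex receives $\frac12(1-(p-1)q)$ from the edge to its parent.
- Each non-root vertex with children receives a further $\frac12(p-1-1/q)$. A leaf receives the larger amount $p-1$.
- The root receives $p\cdot\frac{1-q}2\big(1-\frac{1+q}{pq}\big)$.

Every total is at least
$$\frac12\Big(p-(p-1)q-\frac1q\Big)=\frac x2\Big(p-2-\frac x{1-x}\Big).$$
For $K\ge12$ we have $\frac x{1-x}=\frac2{(p-2)K-6}\le\frac4K$, so this quantity is at least $1/K$. Thus $S\succeq I/K$. In particular, $X$ is onto and $f^\star=0$.

**Step 3: products of reflections.** Let $R_j=I-2\Pi_j$. This map swaps the endpoints of each non-root edge of color $j$. It sends $\mathbf 1_o$ to $q\mathbf 1_o+\sqrt{1-q^2}\,\mathbf 1_v$, where $ov$ is the root edge of color $j$.

Suppose $1\le k\le T$ and consecutive indices in $i_1,\dots,i_k$ differ. We claim that
$$R_{i_k}\cdots R_{i_1}\mathbf 1_o=q^k\mathbf 1_o+z,$$
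where $z$ is supported on vertices of depth $1,\dots,k$ whose parent edge has color $i_k$. This holds for $k=1$. If $k<T$ and $i\ne i_k$, then $R_i$ moves each vertex in the support of $z$ to its child along color $i$. Together with the formula for $R_i\mathbf 1_o$, this proves the claim for $k+1$.

Since $R_j^2=I$, any product $R$ of at most $T$ of these reflections reduces to this form or to the identity. Hence $\langle\mathbf 1_o,R\mathbf 1_o\rangle\ge q^T$.

**Step 4: the chain.** Fix any run. Link $t$ multiplies the residual by
$$I-\omega_t\Pi_{j_t}=\Big(1-\frac{\omega_t}2\Big)I+\frac{\omega_t}2R_{j_t}.$$
Because $\omega_t\in[0,2]$, the final residual $y^T$ is a convex combination of vectors $R\mathbf 1_o$ as in Step 3. Therefore $\|y^T\|\ge\langle\mathbf 1_o,y^T\rangle\ge q^T$, and $\mathcal E^T\ge q^{2T}\mathcal E^0$. ∎
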